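\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dt}{\,\mathrm{d}t}

\title{Optimal mixed damping by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Naki\'c, Tomljanovi\'c and Truhar that the $p$--mixed $H_2$ norm of a vibrational system is minimized by exactly one damping matrix, a multiple of the critical damping. We write the norm as a time integral, discard the off-diagonal entries in the blocks of the matrix exponential and complete one scalar square. This gives the minimum and its uniqueness together. The proof works for every $p>0$ and does not need the damping matrix to be positive semidefinite.
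\end{abstract}

\section{Introduction}

This paper deals with the best choice of damping for the vibrational system
\begin{equation}\label{eq:system}
M\ddot q+C\dot q+Kq=f .
\end{equation}
The mass matrix $M$ and the stiffness matrix $K$ are given real symmetric positive definite $n\times n$ matrices, $q$ is the displacement and $f$ is an external force. The real symmetric damping matrix $C$ is the design variable.

A standard criterion for free vibrations is the time integral of the energy, averaged over initial states of unit energy. Cox, Naki\'c, Rittmann and Veseli\'c \cite{CNRV} proved that its unique minimizer among positive definite matrices is the modal critical damping. Other averaging measures were treated by Naki\'c \cite{N}, and the general theory can be found in \cite{V}. To account for external forces too, Naki\'c, Tomljanovi\'c and Truhar \cite{NTT} introduced the $p$--mixed $H_2$ norm, which joins the usual $H_2$ norm ($p=0$) to the energy criterion ($p=1$). Their main result \cite[Theorem 4.2]{NTT} identifies the unique optimal damping for $0<p<1$ when all frequencies are to be damped.

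The proof in \cite{NTT} is the only one we know for this range of $p$, and its estimates are still the ones quoted in the recent paper \cite{NT}. It splits a Lyapunov equation into $n$ Lyapunov equations, one for each mode, and partitions each of these into ten coupled block equations. An elimination, which uses positive semidefiniteness of both the damping and the solution, gives the lower bound. A second elimination gives uniqueness.

Our contribution is a proof in which no Lyapunov equation is split or solved. The point is that the diagonal entries in the blocks of the matrix exponential satisfy two scalar relations, $\dot x=-\omega y$ and $\dot y=\omega z$, \emph{in which the damping does not appear}. Once the criterion is written in a suitable form, these relations alone force the sharp bound.

The tools are classical. The time integral for the mixed norm is standard, and it is used for computation in \cite{NPT}. The $J$-symmetry of the system matrix is discussed in \cite{V}, and identity \eqref{eq:virial} below is the virial theorem. Completing a square in a function and its first two derivatives is the device of one of the proofs of the Hardy--Littlewood inequality in \cite[Section 7.8]{HLP}, and it is also familiar from linear--quadratic control. Everything we need from these sources is derived below.

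Section \ref{sec:norm} recalls the criterion and rewrites it in the time domain. Section \ref{sec:opt} contains the theorem and its proof. Section \ref{sec:ex} gives two examples, on which the proof does not depend.

\section{Mixed $H_2$ norm in the time domain}\label{sec:norm}

All matrices are real. We write $U^*$ for the transpose, $\langle U,V\rangle=\Tr(U^*V)$, and $\|U\|^2=\langle U,U\rangle$ for the sum of the squared entries. A matrix is \emph{stable} if all its eigenvalues have negative real parts.

Choose $\Phi$ with $\Phi^*M\Phi=I$ and $\Phi^*K\Phi=\Omega^2$, where $\Omega=\diag(\omega_1,\dots,\omega_n)$ and $\omega_i>0$. The frequencies $\omega_i$ need not be distinct. In the variables $(\Omega\Phi^{-1}q,\Phi^{-1}\dot q)$, the system \eqref{eq:system} has the system matrix
\[
A=\begin{bmatrix}0&\Omega\\-\Omega&-D\end{bmatrix},\qquad D=\Phi^*C\Phi .
\]
In \cite{NTT} these two matrices are called $\widetilde A$ and $\widetilde D$. Put
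\[
\mathcal D=\{D: D=D^*\text{ and $A$ is stable}\},\qquad
\mathcal D_s=\{D\in\mathcal D: D\text{ is positive semidefinite}\}.
\]
The quantity minimized over $\mathcal D_s$ in \cite[Theorem 4.2]{NTT} is the following.

\begin{definition}
For $p>0$ and $D\in\mathcal D$, the \emph{$p$--mixed $H_2$ norm} is $\sqrt{\Tr X}$, where $X$ is the solution of
\begin{equation}\label{eq:lyap}
AX+XA^*=-\begin{bmatrix}pI&0\\0&I\end{bmatrix}.
\end{equation}
\end{definition}

With $J=\diag(I,-I)$ we have $A^*=JAJ$, hence $(e^{At})^*=Je^{At}J$. We may therefore write
\[
e^{At}=\begin{bmatrix}P(t)&Q(t)\\-Q(t)^*&R(t)\end{bmatrix},
\qquad P(0)=R(0)=I,\quad Q(0)=0 .
\]
The derivative of $e^{At}$ equals both $e^{At}A$ and $Ae^{At}$. The upper left block of the first product and the second block column of the other give
\begin{equation}\label{eq:ode}
\dot P=-Q\Omega,\qquad \dot Q=\Omega R,\qquad \dot R=-\Omega Q-DR .
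\end{equation}
Since $A$ is stable, $P$, $Q$ and $R$ decay exponentially. Thus all integrals below converge and all boundary terms at infinity vanish.

\begin{proposition}\label{pro:time}
For $p>0$ and $D\in\mathcal D$,
\begin{equation}\label{eq:time}
\Tr X=\int_0^\infty\bigl(p\|P\|^2+2\|Q\|^2+p\|R\|^2\bigr)\dt .
\end{equation}
\end{proposition}

\begin{proof}
Integrating the derivative of $e^{At}Xe^{A^*t}$ and using \eqref{eq:lyap} gives the usual formula $X=\int_0^\infty e^{At}\diag(pI,I)\,e^{A^*t}\dt$. Hence
\[
\Tr X=\int_0^\infty\bigl(p\|P\|^2+(1+p)\|Q\|^2+\|R\|^2\bigr)\dt ,
\]
and it suffices to show that
\begin{equation}\label{eq:virial}
\int_0^\infty\|R\|^2\dt=\int_0^\infty\|Q\|^2\dt .
\end{equation}
Let $F=\Omega^{-1}Q$, so that $F(0)=0$ and $\dot F=R$. By \eqref{eq:ode} and the symmetry of $D$,
\[
\frac{\mathrm d}{\mathrm dt}\Bigl(\langle F,R\rangle+\tfrac12\langle F,DF\rangle\Bigr)
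=\|R\|^2+\langle F,\dot R+DR\rangle=\|R\|^2-\|Q\|^2 .
\]
The bracket on the left vanishes at $0$ and at infinity, which proves \eqref{eq:virial}.
\end{proof}

\section{Optimal damping for the mixed norm}\label{sec:opt}

The last assertion of the next theorem, for $0<p<1$, is \cite[Theorem 4.2]{NTT}.

\begin{theorem}\label{thm:main}
Let $p>0$ and $\alpha=\sqrt{2(1+p)/p}$. For every $D\in\mathcal D$,
\begin{equation}\label{eq:bound}
\Tr X\ \ge\ \sqrt{2p(1+p)}\,\sum_{i=1}^n\frac1{\omega_i},
\end{equation}
with equality if and only if $D=\alpha\Omega$. The matrix $\alpha\Omega$ belongs to $\mathcal D_s$, and so it is the unique global minimizer of $\sqrt{\Tr X}$ on $\mathcal D_s$.
\end{theorem}

\begin{proof}
Let $x_i,y_i,z_i$ be the $i$th diagonal entries of $P,Q,R$. By \eqref{eq:ode},
\[
\dot x_i=-\omega_iy_i,\qquad \dot y_i=\omega_iz_i,\qquad x_i(0)=1,\qquad y_i(0)=0 .
\]
Integrating the derivatives of $x_i^2$, $y_i^2$ and $x_iy_i$, we get
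\[
\int_0^\infty x_iy_i\dt=\frac1{2\omega_i},\qquad
\int_0^\infty y_iz_i\dt=0,\qquad
\int_0^\infty x_iz_i\dt=\int_0^\infty y_i^2\dt .
\]
Put $r_i=x_i-\alpha y_i-z_i$ and expand its square. Since $p(\alpha^2-2)=2$, this yields
\[
p\int_0^\infty r_i^2\dt=\int_0^\infty\bigl(px_i^2+2y_i^2+pz_i^2\bigr)\dt-\frac{p\alpha}{\omega_i}.
\]
Discarding the off-diagonal entries of $P,Q,R$ in \eqref{eq:time}, we obtain
\begin{equation}\label{eq:square}
\Tr X\ \ge\ \sum_{i=1}^n\Bigl(\frac{p\alpha}{\omega_i}+p\int_0^\infty r_i^2\dt\Bigr).
\end{equation}
As $p\alpha=\sqrt{2p(1+p)}$, this proves \eqref{eq:bound}. Equality holds in \eqref{eq:bound} exactly when, for all $t\ge0$, the matrices $P,Q,R$ are diagonal and every $r_i$ is zero.

To see when this happens, note that \eqref{eq:ode} gives
\begin{equation}\label{eq:r}
r_i(0)=0,\qquad \dot r_i=\bigl((D-\alpha\Omega)R\bigr)_{ii}.
\end{equation}
If equality holds, then $D=-\dot R(0)$ is diagonal and $D_{ii}-\alpha\omega_i=\dot r_i(0)=0$, so $D=\alpha\Omega$.

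Conversely, for $D=\alpha\Omega$ the system decouples into $n$ oscillators with characteristic polynomials $\lambda^2+\alpha\omega_i\lambda+\omega_i^2$. Hence $A$ is stable, $\alpha\Omega\in\mathcal D_s$, and $P,Q,R$ are diagonal. By \eqref{eq:r} every $r_i$ vanishes, so equality holds.
\end{proof}

\begin{remark}
For $p=1$ the argument also allows gyroscopic forces: $2\Omega$ is the unique minimizer among \emph{all} real matrices $D$ for which $A$ is stable. Indeed, \eqref{eq:ode} does not use the symmetry of $D$. The lower left block $S$ of $e^{At}$ satisfies $\Omega S=\dot P=-Q\Omega$, so $S_{ii}=-y_i$. Therefore
\[
\Tr X=\int_0^\infty\|e^{At}\|^2\dt\ \ge\ \sum_{i=1}^n\int_0^\infty\bigl(x_i^2+2y_i^2+z_i^2\bigr)\dt ,
\]
with equality exactly when all four blocks are diagonal. This replaces Proposition \ref{pro:time}, and the rest of the proof is unchanged.
\end{remark}

\section{Examples}\label{sec:ex}

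The first example evaluates the square in \eqref{eq:square} for a single oscillator. The second shows that $\mathcal D$ can be strictly larger than $\mathcal D_s$.

\begin{example}
Let $n=1$, $\Omega=\omega$ and $D=d>0$. Nothing is discarded, so \eqref{eq:square} is an equality. From \eqref{eq:r} we get $r=(d/\omega-\alpha)y$. The derivative of $y^2+z^2$ is $-2dz^2$, so both integrals in \eqref{eq:virial} equal $1/(2d)$. Thus
\[
\Tr X=\frac{p\alpha}{\omega}+\frac{p(d-\alpha\omega)^2}{2d\omega^2}
=\frac{1+p}{d}+\frac{pd}{2\omega^2},
\]
in agreement with the direct solution of \eqref{eq:lyap}.
\end{example}

\begin{example}
Let
\[
\Omega=\begin{bmatrix}1&0\\0&3\end{bmatrix},\qquad
D=\begin{bmatrix}1&2\\2&1\end{bmatrix}.
\]
The characteristic polynomial of $A$ is $\lambda^4+2\lambda^3+7\lambda^2+10\lambda+9$. Its coefficients are positive and $2\cdot7\cdot10>10^2+2^2\cdot9$, so $A$ is stable by the Routh--Hurwitz criterion. The eigenvalues of $D$ are $3$ and $-1$. Hence $D\in\mathcal D\setminus\mathcal D_s$. Such a damping supplies energy to some motions, and Theorem \ref{thm:main} shows that this extra freedom cannot improve on $\alpha\Omega$.
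\end{example}

\end{document}
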